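# Two-Receiver Broadcast Channels with Noiseless Components and Receiver Message Side Information: New Capacity Regions and the Limits of the Unified Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-alphabet two-receiver memoryless broadcast channels with a common message and two private messages, where part of each private message is known to the other receiver. Asadi, Ong and Johnson gave an inner bound for this problem and proved it tight for deterministic and more capable channels. We prove that it is tight whenever the parts of the input that the receivers recover without error jointly determine both output distributions. The outputs may otherwise be arbitrarily noisy. If this condition is imposed on only one output, the bound can fail by arbitrarily many bits, and we determine exactly the rate weights for which it remains tight on all such channels. We also construct channels on which the bound is tight without side information, but not with it.

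## I. Introduction

We ask how far the unified scheme of Asadi, Ong and Johnson [1] is optimal. The scheme applies Marton's coding [2] to a broadcast channel whose receivers already hold parts of each other's messages, as happens in retransmission and two-way relaying. It is known to achieve capacity in the following cases.

1. For every channel, with restricted messages:
   - complementary side information, or degraded message sets [3].
2. For every message configuration, with a restricted channel:
   - the scalar Gaussian channel [4];
   - deterministic and more capable channels [1];
   - semideterministic channels, by Bracher and Wigger [5].

Without side information, Marton's coding is also optimal for certain products [6] and sums [7] of such channels. It is not optimal in general, as Huang, Liu and Liu showed by a computer-assisted example [8]. Salek and Smith [9] characterized the general capacity region without side information, using stationary auxiliary variables for which no effective cardinality bound is known.

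### A. Contributions

All alphabets are finite, and there is no input cost. Let $A$ and $B$ be the parts of the input that receivers 1 and 2 recover without error. A receiver has *level* 0 if its output distribution depends only on its own part. It has level at most 1 if the distribution depends only on $(A,B)$, and level 2 otherwise.

We prove that the inner bound of [1] is tight for all channels with levels at most $(i,j)$ **if and only if $i+j\le2$**.

| | $j=0$ | $j=1$ | $j=2$ |
|---|---|---|---|
| $i=0$ | tight [1] | tight [5] | tight [5] |
| $i=1$ | tight [5] | **tight (Theorem 1)** | **can fail (Theorem 3)** |
| $i=2$ | tight [5] | **can fail (Theorem 3)** | can fail [8] |

To our knowledge, the bold entries are new even without side information. For levels $(1,2)$, we also settle the question separately for each weighted sum of rates. Theorem 2 combines the new class with the earlier discrete classes through sums and products. Theorem 4 shows that side information can make the scheme suboptimal on a channel for which Marton's coding is otherwise optimal.

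## II. System Model

A channel $T=p(y,z|x)$ has output $Y$ at receiver 1 and $Z$ at receiver 2. The messages $M_1,\dots,M_5$ are independent and uniform, with rates $R=(R_1,\dots,R_5)$. Receiver 1 knows $M_5$ and decodes $(M_1,M_2,M_4)$. Receiver 2 knows $M_4$ and decodes $(M_1,M_3,M_5)$. The capacity region $\mathcal C(T)$ is the closure of the set of rate tuples achievable with vanishing average error probability. Logarithms are to base 2.

The product $T\times T'$ uses two channels in parallel with independent noise, and $T^n$ is the $n$-fold product. In the sum $T\oplus T'$, the sender selects one channel at each use and both receivers see the selection.

**Definition 1.** Join two inputs if some value of $Y$ has positive probability under both. The *noiseless component* $A$ of receiver 1 is the connected component containing $X$. Define $B$ in the same way from $Z$.

Thus $A$ is the finest function of $X$ that can always be computed from $Y$.

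**Definition 2.** Receiver 1 has level 0 if $p(y|x)$ depends on $x$ only through $A$. Failing this, it has level 1 if $p(y|x)$ depends on $x$ only through $(A,B)$, and level 2 otherwise. The level of receiver 2 is defined symmetrically. The class $\mathcal T(i,j)$ consists of the channels whose levels are at most $i$ and $j$, respectively.

A level-0 output is equivalent to a deterministic one. Hence $\mathcal T(0,0)$ is the deterministic class, and $\mathcal T(0,2)$ and $\mathcal T(2,0)$ are the semideterministic classes.

**Definition 3.** Receiver 2 is *covered* if for every $p(x)$ there is a $p(u|x)$ with
$$I(X;Z)\le I(U;Y)+H(B|U).$$
Receiver 1 is covered if the same holds with $(Y,A)$ and $(Z,B)$ exchanged.

Receiver 2 is covered if its level is at most 1: take $U=A$, so that the right side is $H(A,B)$. It is also covered if receiver 1 is *more capable*, meaning that $I(X;Y)\ge I(X;Z)$ for all $p(x)$: take $U=X$.

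## III. Inner Bound and Weighted Sums

Let $\mathcal R(T)$ be the closure of the set of $R\ge0$ that satisfy
$$R_1+R_2+R_4\le I(W,U;Y),\tag{1}$$
$$R_1+R_3+R_5\le I(W,V;Z),\tag{2}$$
$$R_1+R_2+R_3+R_4\le I(W,U;Y)+I(V;Z|W)-I(U;V|W),\tag{3}$$
$$R_1+R_2+R_3+R_5\le I(W,V;Z)+I(U;Y|W)-I(U;V|W),\tag{4}$$
$$2R_1+R_2+R_3+R_4+R_5\le I(W,U;Y)+I(W,V;Z)-I(U;V|W)\tag{5}$$
for some $p(w,u,v,x)$.

**Proposition 1** ([1, Theorem 1]). $\mathcal R(T)\subseteq\mathcal C(T)$.

In [1], the inequalities are strict and $X$ is a function of $(W,U,V)$. Neither difference matters. Independent encoder randomness can be adjoined to $W$ without decreasing the vector $\rho$ of right sides. Adjoining a time-sharing variable to $W$ gives a vector that dominates the corresponding convex combination of vectors $\rho$. If both receivers have positive capacity, then $W=X$ with full support gives a strictly positive vector $\rho^\circ$, and mixing with $\rho^\circ$ makes the inequalities strict for $(1-\epsilon)R$. If a receiver has zero capacity, both regions reduce to the same point-to-point region.

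Call a weight vector *admissible* if it has the form
$$\lambda=(\alpha+\beta,\ \mu,\ \nu,\ \alpha,\ \beta),\qquad \alpha=\mu-a,\quad\beta=\nu-b,$$
where $\min\{\mu,\nu\}=1$, $a,b\ge0$ and $a+b\le1$. These symbols keep their meaning throughout. Put
$$\Phi=\alpha I(W;Y)+\beta I(W;Z)+\mu I(U;Y|W)+\nu I(V;Z|W)-I(U;V|W),\tag{6}$$
$$F_\lambda(T)=\sup_{p(w,u,v,x)}\Phi,\qquad F^*_\lambda(T)=\max_{R\in\mathcal C(T)}\lambda\cdot R .$$

**Lemma 1.** For admissible $\lambda$,
$$F_\lambda(T)=\max_{R\in\mathcal R(T)}\lambda\cdot R,\qquad F^*_\lambda(T)=\sup_n\frac1nF_\lambda(T^n).$$
Moreover, $\mathcal C(T)=\mathcal R(T)$ if and only if $F^*_\lambda(T)=F_\lambda(T)$ for all admissible $\lambda$.

*Proof.* Adding (1)–(5) with multipliers $(\mu-1,\nu-1,b,a,1-a-b)$ gives $\lambda\cdot R\le\Phi$. For the reverse inequality, assume $\nu=1$ by symmetry. The tuple
$$R=\big(0,\ I(U;Y|W),\ I(V;Z|W)-I(U;V|W),\ I(W;Y),\ I(W;Z)\big)\tag{7}$$
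satisfies (1)–(5) and has $\lambda\cdot R=\Phi$. If its third entry is negative, first make $V$ constant, which increases $\Phi$. This proves the first identity.

Proposition 1 applied to $T^n$ gives $F^*_\lambda(T)\ge F_\lambda(T^n)/n$. Conversely, for a length-$n$ code take $W=(M_1,M_4,M_5)$, $U=M_2$ and $V=M_3$, so that $I(U;V|W)=0$. By Fano's inequality, the first four informations in (6) are at least $n(R_1+R_4)$, $n(R_1+R_5)$, $nR_2$ and $nR_3$, up to $o(n)$. This proves the second identity.

In the last claim, only the "if" part remains, and we may assume that both capacities are positive. Let $\mathcal K$ be the closure of the set of vectors dominated by some $\rho$. It is convex. Let $R\in\mathcal C(T)$, and let $L(R)$ be the vector of left sides of (1)–(5).

Suppose that $L(R)\notin\mathcal K$. Then some $c\ge0$ satisfies $c\cdot L(R)>\sup c\cdot\rho$. Set
$$s=c_3+c_4+c_5,\quad \mu=c_1+s,\quad\nu=c_2+s,\quad a=c_4,\quad b=c_3.$$
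If $\min\{\mu,\nu\}=0$, then only $c_1$ or only $c_2$ is nonzero, which contradicts the point-to-point converse. Otherwise scale $c$ so that $\min\{\mu,\nu\}=1$. Then $a+b\le s\le1$, so $\lambda$ is admissible, $c\cdot L(R)=\lambda\cdot R$, and $c\cdot\rho\ge\Phi$. This contradicts $F_\lambda^*=F_\lambda$.

Hence $L(R)\in\mathcal K$. Mixing with $\rho^\circ$ gives $(1-\epsilon)R\in\mathcal R(T)$ for all $\epsilon\in(0,1)$, and so $R\in\mathcal R(T)$. ∎

## IV. Capacity Results

We first establish the new capacity regions, and then the limits of the inner bound.

**Theorem 1.** If both receivers are covered, and in particular if $T\in\mathcal T(1,1)$, then $\mathcal C(T)=\mathcal R(T)$.

If receiver 2 is covered, with no assumption on receiver 1, then for every admissible $\lambda$ with $\nu=1$,
$$F^*_\lambda(T)=F_\lambda(T)=\max_{p(w,u,x)}\big[\alpha I(W;Y)+\beta I(W;Z)+\mu I(U;Y|W)+H(B|W,U)\big].\tag{8}$$
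It suffices to take $|\mathcal W|,|\mathcal U|\le|\mathcal X|$. The symmetric statement holds if receiver 1 is covered and $\mu=1$.

Achievability is proved here, and the converse in Appendix A.

*Proof (achievability).* Setting $V=B$ in (6) gives the expression in (8), and Lemma 1 applies. The cardinality bounds follow from the usual support reduction, applied first to $U$ with each $p(x|w)$ fixed, and then to $W$ with $p(x)$ fixed. ∎

*Example.* Let $\mathcal X=\{0,1,2\}$. Receiver 1 recognizes input 0 perfectly and sees $\{1,2\}$ through an arbitrary binary-input channel. Receiver 2 recognizes input 2 perfectly and sees $\{0,1\}$ through another one. Then $(A,B)$ determines $X$, so Theorem 1 gives the capacity region. For binary symmetric channels with crossover probabilities in $(0,1/2)$, this channel is not semideterministic, not more capable, and not a nontrivial sum or product. Crossover probability $1/2$ gives Blackwell's channel.

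**Theorem 2.** Call a channel *basic* if both receivers are covered, or one receiver has level 0, or one receiver is more capable. Then $\mathcal C(T)=\mathcal R(T)$ for every $T$ obtained from basic channels by finitely many sums and products.

The proof is in Appendix A.

**Theorem 3.** We have $\mathcal C(T)=\mathcal R(T)$ for all $T\in\mathcal T(i,j)$ if and only if $i+j\le2$. For $\mathcal T(1,2)$ and admissible $\lambda$, the following holds.

(a) If $\mu=1$, $a=0$ or $b=0$, then $F^*_\lambda(T)=F_\lambda(T)$ for all $T\in\mathcal T(1,2)$.

(b) Otherwise, for every $\Delta>0$, some $T\in\mathcal T(1,2)$ has a tuple $R=(0,R_2,R_3,0,0)\in\mathcal C(T)$ with $\lambda\cdot R>F_\lambda(T)+\Delta$.

*Proof.* Part (a) follows from Theorem 1 when $\mu=1$, and from Lemma 3 in Appendix A when $ab=0$. Part (b) is proved in Appendix C. If $i+j\le2$, every channel in $\mathcal T(i,j)$ is basic. If $i+j>2$, the class contains $\mathcal T(1,2)$ or $\mathcal T(2,1)$, so (b) or its mirror image applies. ∎

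The counterexamples in (b) use no side information. In the next result, the loss occurs only when side information is present.

**Theorem 4.** For every $\Delta>0$ there are a channel $T$ and a number $\ell$ with the following properties.

(a) The tuples in $\mathcal C(T)$ with $R_4=R_5=0$ are exactly those with $R_1+R_2+R_3\le2\ell$. They all lie in $\mathcal R(T)$.

(b) For $\lambda=(1,1,1,\frac12,\frac12)$, some $R\in\mathcal C(T)$ with $R_1=R_5=0$ satisfies $\lambda\cdot R>F_\lambda(T)+\Delta$.

The proof is in Appendix D.

### A. Relation to Earlier Results

Theorem 1 contains the deterministic capacity theorem of [1]. Theorem 2 also contains the more capable theorem of [1] and the semideterministic theorem of [5].

The product identities in Appendix A follow the factorization method of Geng, Gohari, Nair and Yu [6]. The sum formula is due to Gohari, Liu and Nair [7], who call a channel *primary* when Marton's weighted sums meet a Körner–Marton outer bound. The new step in Theorem 1 is that the covering condition forces this equality. Theorem 2 then combines it with the methods of [6] and [7].

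As in [8], our counterexamples apply the inner bound to several channel uses at once. Their construction is different and needs no numerical computation. Lemma 6 is an entropy form of the inner-product extractor of Chor and Goldreich [10].

## V. Conclusion

The unified scheme achieves capacity whenever the two noiseless components jointly determine both output distributions. Among the classes $\mathcal T(i,j)$, this class and the two semideterministic classes are the maximal ones on which the scheme is always optimal. Also, optimality without side information does not imply optimality with it. Our counterexamples use large alphabets, and we have not determined their full capacity regions.

## Appendix A

This appendix proves the converses of Theorems 1 and 2. Fix an admissible $\lambda$ and omit it from the notation. Each lemma has a mirror image with the receivers exchanged.

Independent auxiliary variables give $F(T\times T')\ge F(T)+F(T')$. Call $T$ *additive* if equality holds for every $T'$. By Lemma 1, an additive channel has $F^*=F$. We use (6) in the form
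$$\begin{aligned}\Phi={}&\alpha H(Y)+\beta H(Z)+aH(Y|W)+bH(Z|W)\\&-\mu H(Y|W,U)-\nu H(Z|W,V)-I(U;V|W).\end{aligned}\tag{9}$$
For a product with input $(X,X')$ and outputs $(Y,Y')$ and $(Z,Z')$, put
$$W_1=(W,Y'),\qquad W_2=(W,Z),\qquad\kappa=I(Y';Z|W).$$
Then $(W_1,U,V)\to X\to(Y,Z)$ and $(W_2,U,V)\to X'\to(Y',Z')$ are Markov chains.

**Lemma 2.** $F(T\times T')\le K(T)+F(T')$, where $K(T)$ is the supremum over $p(w,u,x)$ of
$$\alpha I(W;Y)+\beta I(W;Z)+\mu I(U;Y|W)+(\nu-1)I(X;Z|W)+I(X;Z|W,U).\tag{10}$$

*Proof.* The chain rule gives
$$\begin{aligned}
H(Y,Y'|W)&=H(Y|W_1)+H(Y'|W_2)+\kappa,\\
H(Z,Z'|W)&=H(Z|W_1)+H(Z'|W_2)+\kappa,\\
H(Y,Y'|W,U)&=H(Y|W_1,U)+H(Y'|W_2,U)+I(Y';Z|W,U),\\
H(Z,Z'|W,V)&=H(Z|W,V)+H(Z'|W_2,V),\\
I(U;V|W)&=I(U;V|W_2)+I(U;Z|W)-I(U;Z|W,V).
\end{aligned}$$
Substitute these into (9), and bound the two unconditional entropies by subadditivity. Subtract the value of $\Phi$ for $T'$ at $(W_2,U,V)$. What remains is at most
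$$\begin{aligned}
&\alpha H(Y)+\beta H(Z)+aH(Y|W_1)+bH(Z|W_1)-\mu H(Y|W_1,U)\\
&+\big[(a+b)\kappa-\mu I(Y';Z|W,U)-I(U;Z|W)\big]\\
&+\big[I(U;Z|W,V)-\nu H(Z|W,V)\big].
\end{aligned}$$
Since $a+b\le1\le\mu$, the first bracket is at most
$$\kappa-I(U,Y';Z|W)=-I(U;Z|W_1).$$
The second bracket equals
$$-(\nu-1)H(Z|W,V)-H(Z|W,U,V)\le-\nu H(Z|X).$$
With these two bounds, the remainder becomes (10) at $(W_1,U)$. ∎

*Proof of Theorem 1 (converse).* Let receiver 2 be covered and let $\nu=1$. Applying Definition 3 to each $p(x|w,u)$ gives a variable $U'$ with
$$I(X;Z|W,U)\le I(U';Y|W,U)+H(B|W,U,U').$$
Since $\mu\ge1$, expression (10) is at most the expression in (8) with $(U,U')$ in place of $U$. That expression is a value of $\Phi$. Thus $K(T)\le F(T)$, and $T$ is additive by Lemma 2.

Lemma 2 with a trivial $T'$ also gives $F(T)\le K(T)$, so (8) follows. If both receivers are covered, this argument and its mirror image handle all admissible weights. Lemma 1 then gives $\mathcal C=\mathcal R$. ∎

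**Lemma 3.** Let
$$S(T)=\sup_{p(w,x)}\big[\alpha I(W;Y)+\beta I(X;Z)+bI(X;Z|W)\big].$$

(a) $S(T\times T')\le S(T)+S(T')$.

(b) If receiver 2 is more capable in $T$ and in $T'$, it is more capable in $T\times T'$.

(c) If $a=0$, or if $\nu=1$ and receiver 2 is more capable, then $F^*(T)=F(T)=S(T)$.

*Proof.* We have
$$I(X,X';Z,Z'|W)=I(X;Z|W_1)+I(X';Z'|W_2)+\kappa,\tag{11}$$
$$I(X,X';Y,Y'|W)=I(X;Y|W_1)+I(X';Y'|W_2)+\kappa.$$
Comparing the two proves (b). Also,
$$I(W;Y,Y')\le I(W_1;Y)+I(W_2;Y')-\kappa.$$
Together with (11), the inequality $b\le1-a\le\alpha$, and $I(X,X';Z,Z')\le I(X;Z)+I(X';Z')$, this proves (a).

For (c), taking $U$ constant and $V=X$ shows $S\le F$. Next write
$$\begin{aligned}\Phi={}&\alpha I(W,U;Y)+\beta I(W;Z)+b\big[I(V;Z|W)-I(U;V|W)\big]\\&+\big[aI(U;Y|W)+\beta I(V;Z|W)-(1-b)I(U;V|W)\big].\end{aligned}$$
The first bracket is at most $I(V;Z|W,U)\le I(X;Z|W,U)$. The second is at most $\beta I(X;Z|W)$. This is immediate if $a=0$. In the other case $a\le1-b=\beta$, so the bracket is at most
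$$\beta\big[I(X;Y|W,V)+I(V;Z|W)\big]\le\beta I(X;Z|W).$$
Using $(W,U)$ as the auxiliary variable in $S$ gives $\Phi\le S(T)$. The hypothesis also holds for $T^n$, so $F(T^n)=S(T^n)\le nS(T)$. ∎

**Lemma 4** ([7, Lemma 6]). Let $\xi(T)=2^{F(T)/(\alpha+\beta)}$. Then $\xi(T\oplus T')=\xi(T)+\xi(T')$.

*Proof.* Let $Q$ be the index of the selected channel. It is a function of each of $X$, $Y$ and $Z$. Replacing $W$ by $(W,Q)$ increases (9) by
$$(1-a-b)H(Q|W)+(\mu-1)H(Q|W,U)+(\nu-1)H(Q|W,V)+H(Q|W,U,V)\ge0.$$
After this replacement, $\Phi$ equals $(\alpha+\beta)H(Q)$ plus the average of its values on the two channels. Maximize these values, and then maximize over the law of $Q$. ∎

*Proof of Theorem 2.* By symmetry, assume $\nu=1$. If receiver 2 has level 0, then $I(X;Z|\cdot)=H(B|\cdot)$. Expression (10) then equals $\Phi$ at $V=B$ for any admissible weights, and the channel is additive. By the mirror image, the same holds if receiver 1 has level 0. A channel whose receiver 2 is covered is additive by the proof of Theorem 1. Therefore every basic channel is additive or has receiver 2 more capable.

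From a product of basic channels, split off the additive factors one at a time, and apply Lemma 3 to the rest. This shows that $\xi$ is multiplicative on products of basic channels.

By distributivity, $T$ is a sum of such products, and $T^n$ expands accordingly. Lemma 4 gives $\xi(T^n)=\xi(T)^n$, that is, $F(T^n)=nF(T)$. Lemma 1 completes the proof. ∎

## Appendix B

This appendix collects the tools for both counterexamples. Expanding (6) with the chain $(W,U,V)\to X\to(Y,Z)$ and conditioning on $W$ gives
$$F_\lambda(T)\le\alpha\max_{p(x)} I(X;Y)+\beta\max_{p(x)} I(X;Z)+\sup_{p(u,v,x)}\Psi,\tag{12}$$
where
$$\Psi=aI(X;Y)+bI(X;Z)-\Omega,\qquad\Omega=\mu I(X;Y|U)+\nu I(X;Z|V)+I(U;V).$$

Let $q=2^\ell$ and $[q]=\{1,\dots,q\}$. Asymptotic notation refers to integer $\ell\to\infty$ and is uniform over distributions.

A *hash* is a uniformly random function into $[q]$, independent of all inputs and auxiliary variables. For a hash $g$, put
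$$\eta(C|V)=H(g(C)|g,V),$$
and write $\eta(C)$ when $V$ is constant. Call a value $c$ *heavy* if its unconditional probability exceeds $q^{-1/4}$, and *light* otherwise. There are at most $q^{1/4}$ heavy values.

We need four properties of $\eta$. Distinct values collide with probability $1/q$, so Jensen's inequality gives
$$\eta(C|V)\ge\mathbb E\big[-\log\big(p(C|V)+1/q\big)\big].\tag{13}$$
The variable in brackets is always at least $-1$. For $0<\gamma\le1$, it is at least $\gamma\ell-1$ when $p(C|V)\le q^{-\gamma}$. Hence
$$\gamma\ell\Pr\{p(C|V)\le q^{-\gamma}\}\le\eta(C|V)+1.\tag{14}$$
If $|\mathcal S|\le q^\gamma$, conditioning on whether $C\in\mathcal S$ gives
$$\eta(C)\le1+\ell-(1-\gamma)\ell\Pr\{C\in\mathcal S\}.\tag{15}$$
Finally,
$$\eta(J,C|V)\ge\max\{\eta(J|V),\eta(C|V)\}.\tag{16}$$
To prove (16), fix $V=v$ and draw a table of independent entries $c_j\sim p(c|j,v)$, independently of $J$. Then $(J,c_J)$ has the law of $(J,C)$. Conditioning on the table cannot increase entropy, and it makes $j\mapsto g(j,c_j)$ a hash. This gives the first bound, and the second is symmetric.

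**Lemma 5.** Fix an integer $m\ge2$ and let $N=q^m$. For large $\ell$ there is a set $E\subseteq[N]^2$ with the following properties.

(a) If $(D,C)$ is uniform on $E$, then $H(D)\ge m\ell-2$ and $I(D;C)\le\ell+1$. For $k\le m$ independent hashes, $H(g_1(D),\dots,g_k(D)|g_1,\dots,g_k)\ge k\ell-3$, and likewise for $C$.

(b) For all $(U,V,D,C)$ with $(D,C)\in E$ almost surely,
$$\ell\Pr\{D\text{ and }C\text{ are light}\}\le16\big[\eta(D|U)+\eta(C|V)+I(U;V)\big]+o(\ell).$$

*Proof.* Include each pair in $E$ independently with probability $1/q$, and view $E$ as a bipartite graph. By Chernoff's bound, with probability tending to one all degrees lie in $[N/(2q),2N/q]$.

Let $n_E$ count the edges between two given vertex sets of sizes $s,s'\ge1$. Since $\mathbb E\exp(n_E)\le\exp(2ss'/q)$, the inequality
$$n_E\le2ss'/q+2(s+s')\ln N\tag{17}$$
fails with probability at most $N^{-2(s+s')}$. The union bound over all pairs of sets is at most $(N-1)^{-2}$. Fix a graph that satisfies the degree bounds and (17) for all pairs of sets.

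For (a), we have $|E|\ge N^2/(2q)$, and every marginal probability is at most $4/N$. This gives the first two claims. The third follows from (13) with $q^k$ in place of $q$.

For (b), apply (17) to the sets $\{d\text{ light}:p(d)>\tau\}$ and $\{c\text{ light}:p(c)>\tau'\}$. Integrating over $\tau,\tau'\in(0,q^{-1/4})$ yields
$$\sum_{(d,c)\in E,\text{ both light}}p(d)p(c)\le2/q+4q^{-1/4}\ln N.\tag{18}$$
Let $\gamma=1/16$, and consider the three events
$$p(D|U)\le q^{-\gamma},\qquad p(C|V)\le q^{-\gamma},\qquad p(U,V)>q^\gamma p(U)p(V).$$
The first two are bounded by (14). The third has probability at most $(I(U;V)+1)/(\gamma\ell)$, because the negative part of the information density has mean at most $(\log e)/e<1$.

Outside these events,
$$p(u,v,d,c)\le p(u,v)\le q^{3\gamma}p(u,d)p(v,c).$$
By (18), the remaining probability that both values are light is at most $q^{3/16}(2/q+4q^{-1/4}\ln N)=o(1)$. Adding the four bounds proves (b). ∎

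**Lemma 6.** Let $\mathbb F$ be a field with $2^\Lambda$ elements, and let $t\ge2$. If $A,B\in\mathbb F^t$ and $\langle A,B\rangle=\sum_iA_iB_i$ is almost surely constant, then
$$I(A;B)\ge\frac{H(A)+H(B)}t-\Lambda-1.$$

*Proof.* Let the constant be $s$. Summing over the nontrivial additive characters of $\mathbb F$, define
$$\Xi(x,y)=\mathbf 1\{\langle x,y\rangle=s\}-\frac1{|\mathbb F|}=\frac1{|\mathbb F|}\sum_{\chi\ne1}\chi(\langle x,y\rangle-s).$$
Its entries have modulus at most 1, so $\|\Xi\|_{1\to\infty}\le1$. Each matrix $\chi(\langle x,y\rangle)$ has orthogonal rows, so $\|\Xi\|_{2\to2}\le|\mathbb F|^{t/2}$. The Riesz–Thorin interpolation theorem, with parameter $2/t$, gives $\|\Xi\|_{t/(t-1)\to t}\le|\mathbb F|$.

The vectors $\phi=p_A^{1-1/t}$ and $\psi=p_B^{1-1/t}$ have unit $t/(t-1)$-norm. By Hölder's inequality, each has sum at most $|\mathbb F|$. Therefore
$$\sum_{\langle x,y\rangle=s}\phi(x)\psi(y)\le\frac{|\mathbb F|^2}{|\mathbb F|}+|\mathbb F|=2|\mathbb F|.$$
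Jensen's inequality now gives
$$\frac{H(A)+H(B)}t-I(A;B)=\mathbb E\log\frac{\phi(A)\psi(B)}{p(A,B)}\le\Lambda+1.\qquad∎$$

## Appendix C

This appendix proves Theorem 3(b). Here $\mu>1=\nu$ and $a,b>0$. The gain comes from reusing one edge $(D,C)$ over $k$ channel uses, so that its binning cost is paid only once. Encoding $D$ in an inner product keeps the level of receiver 1 at most 1.

*(Channel construction.)* Let $\delta=\min\{3a/4,\,3b/4,\,1/16\}$. Fix integers $k\ge2(\mu+1)/\delta$ and $r\ge1/(\mu-1)$, and let $m=k^2$. Take $E$ from Lemma 5, and identify $[N]$ with the group $\mathbb F_2^{m\ell}$. Put $\Lambda=(r+1)m\ell$, and choose an integer $t\ge\max\{1/a,1/b,2\Lambda\}$.

Identify the field $\mathbb F$ of size $2^\Lambda$ with $(\mathbb F_2^{m\ell})^{r+1}$. For $A,B\in\mathbb F^t$, let $G=\langle A,B\rangle$, and let $D$ be the sum of the $r+1$ coordinates of $G$. The inputs are the triples $X=(A,B,C)$ with $(D,C)\in E$. The outputs are
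$$Y=(A,\tilde G),\qquad Z=(B,g,g(C)).$$
Here $g$ is a fresh hash. With probability $1/m$ we have $\tilde G=G$. Otherwise $\tilde G$ is $G$ with one uniformly chosen coordinate erased.

The receivers recover $A$ and $B$, respectively, and the law of $Y$ depends only on $(A,B)$. Hence $T\in\mathcal T(1,2)$. Put
$$I_Y=t\Lambda+rm\ell+\ell,\qquad I_Z=t\Lambda+\ell.$$

*(Achievability.)* We choose a distribution for $T^k$. Draw $(D,C)$ uniformly from $E$. Given this pair, draw $G_1,\dots,G_k$ independently and uniformly among the elements with coordinate sum $D$. Then draw each $(A_i,B_i)$ independently and uniformly among the pairs of nonzero vectors with inner product $G_i$.

Send $X_i=(A_i,B_i,C)$. Take $W$ constant, $U=(A^k,G^k)$ and $V=(B^k,C)$.

Each of $A^k$ and $B^k$ is independent of $(G^k,C)$ and has entropy at least $k(t\Lambda-1)$. Given the erasure pattern, the unerased coordinates of $G^k$ have entropy $krm\ell$, plus $H(D)$ if some use has no erasure. That event has probability $1-(1-1/m)^k\ge(k-\frac12)/m$. By Lemma 5(a),
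$$I(U;Y^k)\ge kI_Y-\ell/2-O(1),\qquad I(V;Z^k)\ge kI_Z-O(1).$$
Given $(U,C)$, the $B_i$ are independent, and each is uniform on at least $|\mathbb F|^{t-1}-1$ vectors. Hence
$$I(U;V)=I(D;C)+I(U;B^k|C)\le\ell+k\Lambda+O(1).$$
Dividing (7) by $k$ gives, for large $\ell$, a tuple $(0,R_2,R_3,0,0)\in\mathcal C(T)$ with
$$\mu R_2+R_3\ge\mu I_Y+I_Z-\Lambda-\delta\ell/2-O(1).\tag{19}$$

*(Upper bound on $F_\lambda$.)* Take any $p(u,v,x)$. Put $d_A=t\Lambda-H(A)$ and $d_B=t\Lambda-H(B)$, both nonnegative. Since $H(G)\le H(D)+rm\ell$,
$$\begin{aligned}I(X;Y)&\le I_Y-d_A-\big(\ell-H(D)/m\big)\le I_Y,\\ I(X;Z)&\le I_Z-d_B-\big(\ell-\eta(C)\big)\le I_Z.\end{aligned}\tag{20}$$

Han's inequality [11] states that the entropy of $r$ out of $r+1$ coordinates, averaged over the omitted one, is at least $r/(r+1)$ times the joint entropy. Since $\mu r\ge r+1$, it gives
$$\mu I(X;Y|U)\ge H(A,G|U).$$
With $\bar V=(V,B)$, we also have $I(X;Z|V)=H(B|V)+\eta(C|\bar V)$. Consequently,
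$$\begin{aligned}\Omega&\ge H(A,G|U)+H(B|V)+I(U;V)+\eta(C|\bar V)\\&\ge I(A,G;\bar V)+\eta(C|\bar V)\\&\ge I(A;B|G)+I(D;\bar V)+\eta(C|\bar V).\end{aligned}\tag{21}$$
Apply Lemma 6 for each value of $G$. Using $H(G)\le\Lambda$ and the choice of $t$, we obtain
$$I(A;B|G)\ge\Lambda-1-\frac{d_A+d_B+2\Lambda}t\ge\Lambda-2-ad_A-bd_B.\tag{22}$$

Let $\pi_D$ and $\pi_C$ be the probabilities that $D$ and $C$ are heavy, and let $\pi_0$ be the probability that both are light. Then $\pi_D+\pi_C+\pi_0\ge1$. We have
$$\begin{aligned}\ell-H(D)/m&\ge\tfrac34\pi_D\ell-1,\\ \ell-\eta(C)&\ge\tfrac34\pi_C\ell-1,\\ I(D;\bar V)+\eta(C|\bar V)&\ge\tfrac1{16}\pi_0\ell-o(\ell).\end{aligned}$$
The first line follows from $H(D)\le1+\pi_D\ell/4+(1-\pi_D)m\ell$. The second is (15). The third is Lemma 5(b) with auxiliary variables $D$ and $\bar V$.

Together with (20)–(22), these give $\Psi\le aI_Y+bI_Z-\Lambda-\delta\ell+o(\ell)$. By (12),
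$$F_\lambda(T)\le\mu I_Y+I_Z-\Lambda-\delta\ell+o(\ell).$$
The value in (19) exceeds this by $\delta\ell/2-o(\ell)$, which tends to infinity. ∎

## Appendix D

This appendix proves Theorem 4.

*(Channel construction.)* Take $E$ from Lemma 5 with $m=80$. At each use, draw independent hashes $f$ on $[q]$, $f'$ on $[N]$ and $g$ on $[q]\times[N]$. Write $\Theta=(f,f',g)$. The outputs are $Y=(\Theta,\bar Y)$ and $Z=(\Theta,\bar Z)$, where $\bar Y,\bar Z\in[q]^2$. There are two kinds of input.

- A *plain* input $x\in[q]^2$ gives $\bar Y=\bar Z=x$.
- A *hashed* input $(j,d,c)\in[q]\times E$ gives $\bar Y=(f(j),f'(d))$ and $\bar Z=(g(j,c),\zeta)$, where $\zeta$ is independent uniform noise on $[q]$.

*(Capacity without side information.)* We first show that every $p(x)$ satisfies
$$I(X;Y)\le H(\bar Z|\Theta).\tag{23}$$
Let $\theta$ be the probability of a hashed input, and let $(J,D,C)$ have the conditional law of such an input. Let $p_0$ be the restriction of $p(x)$ to plain inputs. For a distribution $\pi$ on $[q]$, let $h(\pi)$ be the entropy of $p_0+\theta\,(\pi\times\text{uniform})$. The function $h$ is concave.

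Let $\pi_f$ be the law of $f(J)$ for fixed $f$, and $\pi_g$ the law of $g(J,C)$ for fixed $g$. Without conditioning on $f'$, the value $f'(D)$ is uniform and independent of $(J,f)$. Hence
$$I(X;Y)=H(\bar Y|\Theta)\le H(\bar Y|f)=\mathbb E\,h(\pi_f),\qquad H(\bar Z|\Theta)=\mathbb E\,h(\pi_g).$$
As in the proof of (16), $\pi_g$ is an average over tables $(c_j)$ of the laws of $g(J,c_J)$. For each table, $j\mapsto g(j,c_j)$ has the distribution of $f$. Concavity gives $\mathbb E\,h(\pi_g)\ge\mathbb E\,h(\pi_f)$, which proves (23).

The weights $(1,1,1,0,1)$ are admissible, with $a=1$ and $b=0$. Apply the mirror image of Lemma 3(c), and then (23) for each value of $W$. Every $R\in\mathcal C(T)$ satisfies
$$R_1+R_2+R_3\le\sup_{p(w,x)}\big[I(W;Z)+I(X;Y|W)\big]\le\sup_{p(x)} H(\bar Z|\Theta)\le2\ell.$$
Conversely, take $W=X$ uniform on the plain inputs, with $U$ and $V$ constant. Then all tuples with $R_4=R_5=0$ and $R_1+R_2+R_3\le2\ell$ satisfy (1)–(5). This proves (a).

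*(Achievability with side information.)* From now on $\mu=\nu=1$ and $a=b=\frac12$. Let $k=80$. Draw $(D,C)$ uniformly from $E$, and independently draw $J^k$ uniformly from $[q]^k$. Send $X_i=(J_i,D,C)$, and take $(W,U,V)=(J^k,D,C)$.

By (13), $I(W;Y^k)\ge k(\ell-1)$. By Lemma 5(a), both $I(U;Y^k|W)$ and $I(V;Z^k|W)$ are at least $k\ell-3$, and $I(U;V|W)\le\ell+1$. Divide (7) by $k$ and lower $R_5$ to zero. The resulting tuple lies in $\mathcal C(T)$ and has
$$\lambda\cdot R=R_2+R_3+\tfrac12R_4\ge\big(\tfrac52-\tfrac1{80}\big)\ell-O(1).\tag{24}$$

*(Upper bound on $F_\lambda$.)* Telling both receivers which kind of input was sent cannot decrease (6). It turns $T$ into the sum of its plain part $T_{\rm p}$ and its hashed part $T_{\rm h}$. By Lemma 4,
$$F_\lambda(T)\le1+\max\{F_\lambda(T_{\rm p}),F_\lambda(T_{\rm h})\}.$$
Lemma 3(c) gives $F_\lambda(T_{\rm p})=2\ell$.

On $T_{\rm h}$, we have $I(X;Y)\le\eta(J)+\eta(D)\le2\ell$ and $I(X;Z)=\eta(J,C)\le\ell$. Also $I(X;Y|U)\ge\max\{\eta(J|U),\eta(D|U)\}$ and $I(X;Z|V)=\eta(J,C|V)$. By (16),
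$$\Omega\ge\eta(D|U)+\eta(C|V)+I(U;V),\tag{25}$$
$$\Omega\ge\eta(J|U)+\eta(J|V)+I(U;V)\ge\eta(J).\tag{26}$$
The last step uses $I(f(J);U)\le I(U;V)+H(f(J)|V)$ for each fixed $f$. It follows from (26) that
$$2\Psi\le\eta(D)+\eta(J,C)-\Omega.\tag{27}$$

Let $\pi_0,\pi_1,\pi_2,\pi_3$ be the probabilities of the following events, in order:

- $D$ and $C$ are both light;
- $D$ is heavy;
- $J$ and $C$ are both heavy;
- $J$ is light.

At least one of these occurs, so $\pi_0+\pi_1+\pi_2+\pi_3\ge1$. By (15),
$$\eta(D)\le1+\ell-\tfrac34\pi_1\ell,\qquad\eta(J,C)\le1+\ell-\tfrac12\pi_2\ell.$$
Lemma 5(b) and (25) give $\pi_0\ell\le16\Omega+o(\ell)$. Inequalities (14) and (26) give $\pi_3\ell\le4\Omega+4$. Hence $\Omega\ge(\pi_0+\pi_3)\ell/20-o(\ell)$.

Substituting into (27) yields $2\Psi\le2\ell-\ell/20+o(\ell)$. By (12), $F_\lambda(T_{\rm h})\le\frac32\ell+\sup\Psi$, and therefore
$$F_\lambda(T)\le\big(\tfrac52-\tfrac1{40}\big)\ell+o(\ell).$$
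The value in (24) exceeds this by $\ell/80-o(\ell)$, which proves (b). ∎
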